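\documentclass[a4paper]{article}

\usepackage{times}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MP}{\underline{MP}}
\newcommand{\Attr}{\mathrm{Attr}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{Finite mean-payoff games are determined for every target set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interval game Eve tries to steer the payoff into a finite union of intervals. We ask what happens when her target is an arbitrary set of reals, measurable or not. For the (liminf) mean-payoff on a graph with $n$ vertices we show that the game is always determined, and that the winner can confine the payoff to at most $n$ closed intervals inside his or her own set. This yields an exact description of the families of sets that a player can force. The existence of a value extends to finite concurrent stochastic games: every bounded function of the mean-payoff lies between two Borel functions with the same value. In contrast, the axiom of choice gives undetermined games on two vertices for the discounted sum, for two-dimensional mean-payoff, and for the pair of lower and upper mean-payoffs.
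\end{abstract}

\section{Introduction}

A quantitative game is played by Eve and Adam on a finite weighted graph. Their moves trace an infinite path, and a payoff function turns its weights into a number. The classical question is whether Eve can keep this number above a threshold~\cite{EM79,ZP96}. Hunter and Raskin~\cite{HR14} replaced the threshold by a union of $r$ intervals. For the mean-payoff they showed that both players may need infinite memory, and they solved the game in polynomial space by a recursion that removes one interval boundary at a time. Their strategies are assembled from $2r$ positional ones.

How far can the target be generalized? Eve might want the payoff to be irrational, or to lie in a Cantor set, or in a set that is not measurable. We are interested in the following question: \emph{which sets of reals can a player force the payoff into, and does one of the players always win?} This appears not to have been considered before. A recursion on boundaries is no longer available, and there is reason to expect undetermined games. The players can encode continuum many outcomes in the mean-payoff, and this is the setting of the diagonal argument of Gale and Stewart~\cite{GS53}.

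The general determinacy theorems do not settle the matter. Those of Martin~\cite{Mar75,Mar98} and of Maitra and Sudderth~\cite{MS98} require a Borel objective. The combinatorial criteria of~\cite{GZ04,Kop06} produce positional strategies for at least one player, so they fail already for unions of intervals. For stochastic games, the theorem of Mertens and Neyman~\cite{MN81} concerns the expectation of the mean-payoff itself.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
Payoff type & Every target determined? & Reference\\
\hline\hline
Liminf/limsup, total sum & Yes & \cite{Mar75}\\
\hline
Mean-payoff & Yes, using at most $n$ intervals & Theorem~\ref{thm:det}\\
\hline
Mean-payoff, concurrent stochastic & Yes (the value exists) & Theorem~\ref{thm:stoch}\\
\hline
Discounted sum & No & Theorem~\ref{thm:neg}\\
\hline
Two-dimensional mean-payoff & No & Theorem~\ref{thm:neg}\\
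\hline
Lower and upper mean-payoff & No & Theorem~\ref{thm:neg}\\
\hline
\end{tabular}
\caption{Determinacy of finite games with arbitrary targets}\label{tab:summary}
\end{center}
\end{table}

Table~\ref{tab:summary} gives the answer. Its first row is immediate, because those payoffs take countably many values and so every objective is Borel. Our results are as follows.
\begin{itemize}
\item Mean-payoff games on $n$ vertices are determined for every target. The winner needs only $n$ closed intervals of his or her set, and $n+1$ positional strategies selected by the running average. The bound of $n$ intervals is tight.
\item The families of sets that Eve can force are exactly those defined by positive Boolean combinations of the conditions ``$S$ contains $[a,b]$'' and ``$S$ meets $[a,b]$'', with $a,b$ rational.
\item If these two conditions can be tested in polynomial time, then deciding the winner is in $\NP\cap\coNP$, and it reduces in polynomial time to games with explicitly listed intervals. The target itself may have infinitely many components.
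\item A concurrent stochastic game with finitely many states and actions has a value for every bounded function of the mean-payoff, whether expectations are read as inner or outer ones.
\item Determinacy fails for the discounted sum with any discount factor, and it fails when the target constrains two limit averages at once.
\end{itemize}

\paragraph{{\bf Structure of the paper}} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:MP} treats mean-payoff games on graphs, and Section~\ref{sec:stoch} treats stochastic games. The undetermined games are in Section~\ref{sec:neg}.

\section{Preliminaries}\label{sec:prelim}

A game graph $G=(V,V_\exists,E,w,q_0)$ is a finite directed graph with integer edge weights $w$ and initial vertex $q_0$. Parallel edges are allowed, and every vertex has an outgoing edge. Eve ($\exists$) chooses the next edge at the vertices of $V_\exists$, and Adam ($\forall$) at the others. We write $\bar P$ for the opponent of player $P$. We put $n=|V|$ and let $W\geq1$ be an integer bounding the absolute values of the weights.

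A play $\pi$ is an infinite path. Its segment between times $j$ and $k$ is $\pi[j..k]$, with total weight $w(\pi[j..k])$, and $\pi[..k]=\pi[0..k]$. The \emph{running average} at time $k\geq1$ is $w(\pi[..k])/k$; at time $0$ we take it to be $0$. A strategy chooses an edge as a function of the history. It is \emph{positional} if it depends only on the current vertex, and \emph{average-based} if it depends only on the current vertex and the running average.

\subsection{Payoff functions and targets}

For a play with weights $w_0,w_1,\ldots$ and for $\lambda\in(0,1)$, let
\[
\MP=\liminf_{k\to\infty}\frac1k\sum_{i<k}w_i,\qquad
\overline{MP}=\limsup_{k\to\infty}\frac1k\sum_{i<k}w_i,\qquad
DS_\lambda=\sum_{i\geq0}\lambda^iw_i .
\]
``Mean-payoff'' means $\MP$. It does not depend on any finite prefix of the play. Our results transfer to $\overline{MP}$ by negating the weights.

A player \emph{forces} a set $T$ from a vertex if he or she has a strategy all of whose plays from that vertex have payoff in $T$. A \emph{target} is any set $S\subseteq\R$, and we put $S^\exists=S$ and $S^\forall=\R\setminus S$. Player $P$ wins $(G,S)$ if $P$ forces $S^P$ from $q_0$. The game is \emph{determined} if one of the players wins it. Singletons count as closed intervals.

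\subsection{Subgames and attractors}

A \emph{subgame} is a possibly empty set $X\subseteq V$ in which every vertex has an edge into $X$. It induces a game graph $G[X]$. A subgame $Y\subseteq X$ is a \emph{trap for $P$ in $X$} if $P$ has no edge from $Y$ to $X\setminus Y$. This relation is transitive.

For $Y\subseteq X$, the attractor $\Attr_P^X(Y)$ is the set of vertices from which $P$ can force a visit to $Y$ in $G[X]$. A positional strategy achieves this, and $X\setminus\Attr^X_P(Y)$ is a trap for $P$ in $X$.

\subsection{Threshold games}

Let $X$ be a nonempty subgame, and let $P$ maximize the mean-payoff in $G[X]$ while $\bar P$ minimizes it. Then every vertex $v$ has a value $\val^X_P(v)$, which is the mean weight of a simple cycle, and both players have positional strategies that are optimal from all vertices~\cite{EM79,GKK88}. The value of a vertex of $P$ is the largest value of a successor, and that of a vertex of $\bar P$ is the smallest.

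We use this with each of the two players as the maximizer. Define
\[
f_P(X)=\min_{v\in X}\val_P^X(v),\qquad
L_P(X)=\{v\in X:\val^X_{\bar P}(v)=f_{\bar P}(X)\}.
\]
The following facts are immediate.
\begin{enumerate}[(F1)]
\item $P$ has a positional strategy $\sigma^\uparrow$ in $G[X]$ under which every cycle has mean weight at least $f_P(X)$.
\item $L_P(X)$ is a nonempty trap for $\bar P$ in $X$, and $X\setminus L_P(X)$ is a trap for $P$ in $X$. On $L_P(X)$, player $P$ has a positional strategy $\sigma^\downarrow$ that keeps plays of $G[X]$ in $L_P(X)$ and ensures $\MP\leq f_{\bar P}(X)$.
\end{enumerate}

\section{Mean-payoff games}\label{sec:MP}

Facts (F1) and (F2) say that $P$ can push the average up to $f_P(X)$ from everywhere, and down to $f_{\bar P}(X)$ from somewhere. We will see that, whatever the target, these two abilities are useful to exactly one player. That player then has the role that the owner of the least priority has in a parity game, and we can recurse on the graph in the manner of McNaughton and Zielonka~\cite{McN93,Zie98}.

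\subsection{Determinacy}

A \emph{bracket} is a pair of reals $\br{a,b}$, in either order. A set $T$ \emph{satisfies} $\br{a,b}$ if it contains a nonempty interval $[x,y]$ with $x\leq a$ and $y\geq b$. We call $[x,y]$ a \emph{witness}. If $a\leq b$, this says that $T$ contains $[a,b]$. If $a\geq b$, it says that $T$ meets $[b,a]$, and the witness can be taken to be a point. Brackets are thus the proper and improper intervals of interval analysis~\cite{Kau80}. Comparing the two cases gives the following.

\begin{lemma}\label{lem:dual}
For all $S\subseteq\R$ and $a,b\in\R$, the set $S$ satisfies $\br{a,b}$ if and only if $\R\setminus S$ does not satisfy $\br{b,a}$.
\end{lemma}

A \emph{$P$-plan} for a subgame $X$ is a finite tree built by the following rules, which do not mention the target.
\begin{enumerate}[(R1)]
\item The empty subgame has the empty plan.
\item If $X\neq\emptyset$, then the bracket $\br{f_P(X),f_{\bar P}(X)}$ together with a $P$-plan for $X\setminus L_P(X)$ is a $P$-plan for $X$.
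\item If $Y$ is a trap for $\bar P$ in $X$ and $\emptyset\neq Y\neq X$, then a $P$-plan for $Y$ together with a $P$-plan for $X\setminus\Attr_P^X(Y)$ is a $P$-plan for $X$.
\end{enumerate}
By induction, $X$ has finitely many plans, each with at most $|X|$ brackets and at most $2|X|$ applications of (R2) and (R3). A set \emph{satisfies} a plan if it satisfies all of its brackets.

The next lemma turns plans into strategies. The idea of switching to $\sigma^\uparrow$ whenever the running average is too low is taken from~\cite{HR14}.

\begin{lemma}\label{lem:sound}
Suppose that $T$ satisfies a $P$-plan for $X$. Choose a witness for each bracket, and let $K\subseteq T$ be their union. Then $P$ has an average-based strategy $\sigma$, using only edges of $G[X]$, such that every play of $G$ that eventually stays in $X$ and follows $\sigma$ has mean-payoff in $K$. The strategy compares the running average only with the left endpoints of the witnesses.
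\end{lemma}

\begin{proof}
We use induction on the plan. Rule (R1) is vacuous.

For (R3), let $A=\Attr_P^X(Y)$. Use the inductively given strategies on $Y$ and on $X\setminus A$, and the attractor strategy on $A\setminus Y$. A play that stays in $X$ and follows this strategy either avoids $A$, or reaches $Y$ and remains there. The induction hypothesis applies in both cases.

For (R2), let $[x,y]$ be the witness of the new bracket, let $L=L_P(X)$, and let $\sigma'$ be the strategy for $X\setminus L$. At a vertex $v$, with running average $m$, play
\[
\sigma(v,m)=\begin{cases}
\sigma^\uparrow(v)&\text{if }m<x,\\
\sigma^\downarrow(v)&\text{if }m\geq x\text{ and }v\in L,\\
\sigma'(v,m)&\text{if }m\geq x\text{ and }v\notin L.
\end{cases}
\]
Let $\pi$ stay in $X$ and follow $\sigma$ from time $k_0\geq1$ on. Put $s_k=w(\pi[..k])-kx$ and $D=W+|x|$.

Suppose that $k\geq k_0$ and $s_k<0$. Let $j\geq k_0$ be least such that $s_j,\ldots,s_k$ are all negative. Then $s_j\geq\min(s_{k_0},-D)$, and $\pi[j..k]$ follows $\sigma^\uparrow$. This segment decomposes into a simple path and cycles of mean weight at least $f_P(X)\geq x$, so $s_k\geq s_j-nD$. Hence $(s_k)$ is bounded below, and $\MP(\pi)\geq x$.

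If $s_k<0$ infinitely often, then $\MP(\pi)=x\in K$. Otherwise the first case in the definition of $\sigma$ is never used after some time. If $\pi$ visits $L$ after that time, then (F2) gives $\MP(\pi)\leq f_{\bar P}(X)\leq y$, so $\MP(\pi)\in[x,y]$. If not, $\pi$ eventually stays in $X\setminus L$ and follows $\sigma'$, and the induction hypothesis applies.
\end{proof}

Now fix a target $S$. A \emph{$P$-dominion in $X$} is a nonempty trap for $\bar P$ in $X$ that has a $P$-plan satisfied by $S^P$.

\begin{lemma}\label{lem:complete}
For every subgame $X$ and player $P$, either $S^P$ satisfies a $P$-plan for $X$, or there is a $\bar P$-dominion in $X$.
\end{lemma}

\begin{proof}
We use induction on $|X|$, for both players at once. The empty case is (R1), so let $X\neq\emptyset$.

We first find a dominion for some player. By Lemma~\ref{lem:dual} there is a player $Q$ such that $S^Q$ satisfies $\br{f_Q(X),f_{\bar Q}(X)}$. Apply the induction hypothesis to $Q$ and $X'=X\setminus L_Q(X)$. If $S^Q$ satisfies a $Q$-plan for $X'$, then $X$ itself is a $Q$-dominion by (R2). Otherwise there is a $\bar Q$-dominion in $X'$. It is also one in $X$, because $X'$ is a trap for $Q$ in $X$.

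If the dominion $Y$ so obtained belongs to $\bar P$, or if $Y=X$, we are done. Otherwise apply the induction hypothesis to $P$ and $X''=X\setminus\Attr_P^X(Y)$. If $S^P$ satisfies a $P$-plan for $X''$, then it satisfies one for $X$ by (R3). If not, there is a $\bar P$-dominion in $X''$, and hence in $X$.
\end{proof}

\begin{theorem}\label{thm:det}
For every game graph $G$ with $n$ vertices and every $S\subseteq\R$, the mean-payoff game $(G,S)$ is determined. The winner $P$ can force a union of at most $n$ closed intervals contained in $S^P$, each of which is a point or has two means of simple cycles as its endpoints. This can be done with at most $n+1$ positional strategies, selected by comparing the running average with at most $n$ constants.
\end{theorem}

\begin{proof}
Let $P$ be either player, and let $X$ be the set of vertices from which $\bar P$ does not force $S^{\bar P}$. Since prefixes do not affect the payoff, $X$ is a trap for $\bar P$ in $V$.

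Suppose that $Y$ is a $\bar P$-dominion in $X$. From $Y$, player $\bar P$ can follow the strategy of Lemma~\ref{lem:sound}. The play can leave $Y$ only by entering $V\setminus X$, where $\bar P$ switches to a winning strategy. So $\bar P$ forces $S^{\bar P}$ from $Y$, contradicting $Y\subseteq X$.

By Lemma~\ref{lem:complete}, therefore, $S^P$ satisfies a $P$-plan for $X$. For each bracket $\br{a,b}$, take the witness $[a,b]$ if $a\leq b$, and a point otherwise. As $\bar P$ cannot leave $X$, Lemma~\ref{lem:sound} gives the required strategy from every vertex of $X$.
\end{proof}

The bound of $n$ intervals is tight. Let Adam own a path of $n$ vertices, with a loop of weight $i$ on the $i$-th vertex. Eve forces $\{1,\ldots,n\}$ from the first vertex, but no proper subset of it.

\subsection{The sets that can be forced}

Let $\mathcal F(G)$ be the family of all sets that Eve forces from $q_0$.

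\begin{theorem}\label{thm:normal}
A family of subsets of $\R$ equals $\mathcal F(G)$ for some game graph $G$ if and only if it is defined by a finite formula built with $\wedge$ and $\vee$ from the conditions
\[
[a,b]\subseteq S\qquad\text{and}\qquad[a,b]\cap S\neq\emptyset\qquad(a\leq b\text{ rational}).
\]
For a given $G$, the formula can be taken to be a disjunction of conjunctions of at most $n$ conditions, all of whose endpoints are means of simple cycles.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound} and the proof of Theorem~\ref{thm:det}, we have $S\in\mathcal F(G)$ if and only if $S$ satisfies an $\exists$-plan for some trap for Adam in $V$ that contains $q_0$. This is a formula of the stated form.

Conversely, take two cycles of mean weights $a$ and $b$ that share only the initial vertex. All payoffs lie in $[a,b]$. The owner of the shared vertex obtains any $x\in[a,b]$ by taking the second cycle exactly when the running average is below $x$. Giving the vertex to Adam realizes the first condition, and giving it to Eve realizes the second. A new initial vertex of Adam realizes a conjunction, and one of Eve realizes a disjunction.
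\end{proof}

For example, the graph used in~\cite{HR14} to show that infinite memory is needed has an initial vertex of Eve with a loop of weight $0$, a vertex of Adam with a loop of weight $2$, and edges of weight $1$ in both directions. Eve wins on this graph if and only if $0\in S$, or $2\in S$ and $S$ meets $[0,1]$.

For a bounded function $u:\R\to\R$, put $u\br{a,b}=\inf_{[a,b]}u$ if $a\leq b$, and $u\br{a,b}=\sup_{[b,a]}u$ otherwise.

\begin{corollary}
For every bounded $u:\R\to\R$, the game on $G$ in which Eve maximizes and Adam minimizes $u(\MP)$ has a value in pure strategies. The value is $\max_\Pi\min_{\br{a,b}\in\Pi}u\br{a,b}$, where $\Pi$ ranges over the plans in the proof of Theorem~\ref{thm:normal}.
\end{corollary}

\begin{proof}
If $r$ is below this number, then $\{u>r\}$ satisfies one of the plans, so Eve forces it. If $r$ is above it, then $\{u>r\}$ satisfies none of them, so Adam forces $\{u\leq r\}$ by Theorem~\ref{thm:det}.
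\end{proof}

\subsection{Upper bounds}

An \emph{interval oracle} for $S$ takes rationals $a\leq b$ and reports whether $[a,b]$ is contained in $S$, disjoint from $S$, or neither. All numbers are written in binary. The rationals, the set $\{1/k:k\geq1\}$, and the set of $x$ with $\lfloor x\rfloor$ even all have polynomial-time oracles.

\begin{theorem}\label{thm:np}
The winner of a mean-payoff game $(G,S)$ has a certificate that can be checked in polynomial time with at most $n$ queries to an interval oracle for $S$. If the oracle runs in polynomial time, deciding the winner is therefore in $\NP\cap\coNP$.
\end{theorem}

\begin{proof}
The certificate for $P$ is a $P$-plan for a trap for $\bar P$ containing $q_0$. For each application of (R2), it also lists optimal positional strategies for both players in the two threshold games. Their optimality is checked, and the values are found, by computing minimum and maximum cycle means~\cite{Kar78}. Each bracket costs one query.
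\end{proof}

The same proof applies when the oracle reads a description of $S$ from the input. For an explicit list of intervals, this is the bound conjectured in~\cite{HR14}.

A target can have exponentially many components separated by cycle means, so we cannot afford to list them. Nevertheless, short lists are as hard as the general case. The proof adapts the argument that bounds the depth of a decision tree by the product of its two certificate sizes~\cite{BI87}.

\begin{theorem}\label{thm:red}
Given an interval oracle for $S$, the winner of the mean-payoff game $(G,S)$ can be found in deterministic polynomial time with calls to a solver for games $(G,I)$, where $I$ is an explicitly listed union of rational intervals.
\end{theorem}

\begin{proof}
Divide $[-W,W]$ into $M=4W\cdot n!+1$ \emph{cells}: the multiples of $1/n!$, and the open intervals between consecutive multiples. We assign each cell to a player. A point goes to the player whose set contains it. An open cell $(c,c')$ goes to $P$ if $[c,c']\subseteq S^P$. If this holds for neither player, it goes to the player who does not have $c$.

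Let $\tilde S$ be the union of Eve's cells. Then $\tilde S$ and $S$ satisfy the same brackets whose endpoints are means of simple cycles, so they have the same winner by Theorem~\ref{thm:normal}.

A \emph{run} is a maximal sequence of consecutive cells of one player. A constant number of queries tells us whether a given sequence of consecutive cells belongs to a single player. So binary search finds the run containing a given cell.

We maintain a set $R$ of Adam's runs, initially empty. A \emph{block} is a maximal sequence of consecutive cells outside the runs of $R$. Repeat the following round $n(\lfloor\log_2M\rfloor+1)+1$ times.
\begin{enumerate}
\item If Eve does not force the union of all blocks, stop and declare Adam the winner.
\item Otherwise discard blocks one at a time to obtain a minimal family $\mathcal B$ of blocks whose union she forces. By Theorem~\ref{thm:det}, $|\mathcal B|\leq n$.
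\item For each block of $\mathcal B$, find the run containing its middle cell. If this run is Adam's, add it to $R$. If it is Eve's, add the at most two adjacent runs to $R$.
\end{enumerate}
If no round stops, declare Eve the winner. Each round adds at most $2n$ runs, so all calls have polynomial size.

The blocks always cover $\tilde S$, so a verdict for Adam is correct. Conversely, suppose that Adam wins. By Theorem~\ref{thm:det} he forces the union of some fixed family of at most $n$ of his runs. Two sets forced by opposite players must intersect. So in every round that does not stop, one of these runs meets a block of $\mathcal B$, and hence lies inside it. After step~3, this run is either in $R$ or in a block with at most half as many cells. That can happen at most $\lfloor\log_2M\rfloor+1$ times to each run, so some round stops.
\end{proof}

\section{Stochastic mean-payoff games}\label{sec:stoch}

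A \emph{stochastic game} $\Gamma$ has a finite set $X$ of non-terminal states and a finite, possibly empty, set of terminal states. At a non-terminal state the players simultaneously choose actions from finite sets. The state and the actions determine a real weight in $[-W,W]$ and the distribution of the next state. Strategies are randomized and may depend on all previous states and actions.

Each terminal state carries a real payoff to Eve. For a stopping time $\theta\leq\infty$, let $z_\theta$ be this payoff if a terminal state has been reached by time $\theta$, and $0$ otherwise. Given a bounded $u:\R\to\R$, Eve receives from Adam the terminal payoff if the play terminates, and $u(\MP)$ if it does not. Terminal states are included for the sake of the induction.

We use two known results about such games with a bounded Borel payoff function. First, they have a value~\cite{Mar98,MS98}. Second, for every $\varepsilon>0$ each player has a \emph{subgame $\varepsilon$-optimal} strategy: after every finite history, it guarantees the value of the remaining game up to $\varepsilon$~\cite{MY15,FHMP21}.

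For a bounded Borel $\varphi:\R\to\R$, write $\val_\varphi(v)$ for the value from $v$. For an arbitrary bounded $u$, put
\[
\val^-_u(v)=\sup_{\varphi\leq u}\val_\varphi(v),\qquad
\val^+_u(v)=\inf_{\psi\geq u}\val_\psi(v),
\]
where $\varphi$ and $\psi$ range over bounded Borel functions. Clearly $\val_u^-\leq\val_u^+$. Countable suprema and infima of Borel functions are Borel, so each bound is attained at all states by a single function.

\begin{theorem}\label{thm:stoch}
For every stochastic game with finitely many states and actions, and every bounded $u:\R\to\R$, there are bounded Borel functions $\varphi\leq u\leq\psi$ such that $\val_\varphi=\val_\psi$ at every state.
\end{theorem}

Traps are of no use here, since a player may have to accept a small risk of leaving a set of states in order to make progress. We first introduce strategies that keep this risk small. We then reduce to the case of constant values, where Lemma~\ref{lem:dual} applies again. Statements made for Eve also hold for Adam: exchange the players and negate $u$ and the terminal payoffs, leaving the weights unchanged.

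\subsection{Safe strategies}

A strategy of Eve is \emph{$\varepsilon$-safe} if $\Ex[z_\theta]\geq-\varepsilon$ for every initial state in $X$, every strategy of Adam, and every stopping time $\theta\leq\infty$. For Adam the inequality is $\Ex[z_\theta]\leq\varepsilon$.

A player \emph{secures} a Borel set $T\subseteq\R$ if, for every $\varepsilon>0$, he or she has an $\varepsilon$-safe strategy with the following property: from every state, and against every opposing strategy, almost surely the play terminates or has $\MP\in T$.

\begin{lemma}\label{lem:safe}
Let $\varphi$ be bounded and Borel, with $0\leq c\leq\val_\varphi\leq c+\delta$ on $X$. For every $\varepsilon>0$, Eve has a $(\delta+\varepsilon)$-safe strategy under which almost surely the play terminates or $\varphi(\MP)\geq c-\varepsilon$. In particular, if $\val_\varphi$ is a positive constant on $X$, then she secures $\{\varphi>0\}$.
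\end{lemma}

\begin{proof}
Take a subgame $\varepsilon$-optimal strategy. Until termination, the conditional expectation of the payoff is at least $c-\varepsilon$. It converges to the payoff almost surely by L\'evy's zero--one law, which gives the claim about $\varphi(\MP)$.

For safety, let $\theta$ be bounded, and let Adam switch at time $\theta$ to an $\varepsilon'$-optimal strategy. Then $c-\varepsilon\leq\Ex[z_\theta]+c+\delta+\varepsilon'$. Let $\varepsilon'\to0$. Unbounded $\theta$ follow by dominated convergence.
\end{proof}

We also need a substitute for $\sigma^\uparrow$, whose losses were bounded uniformly in time. Let $B\geq1$ bound the absolute values of the terminal payoffs. The \emph{credit game} with threshold $x$, credit $c\geq0$ and horizon $N\geq0$ is played on $\Gamma$ for at most $N$ steps. Eve is \emph{ruined} if, at some time $k$, the state is non-terminal and $c+w(\pi[..k])-kx<0$. Ruin ends the game with payoff $-B$. Termination ends it with the terminal payoff. If neither occurs, the payoff is $0$. This is a finite game; let $e_{c,N}(v)$ be its value from $v$.

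\begin{lemma}\label{lem:credit}
Suppose that Eve secures $(x,\infty)$. For every $\varepsilon>0$ there is a credit $c$ such that, with threshold $x$, we have $e_{c,N}(v)\geq-\varepsilon$ for all $N$ and all $v\in X$.
\end{lemma}

\begin{proof}
The numbers $e_c(v)=\inf_Ne_{c,N}(v)$ lie in $[-B,0]$ and are nondecreasing in $c$. Let $e(v)$ be their limit. As $X$ is finite, it suffices to show that $e\geq0$.

Fix $\delta>0$ and put $\delta_j=2^{-j}\delta$. Let Eve use a $\delta$-safe strategy that witnesses that she secures $(x,\infty)$. Adam plays in phases $j=1,2,\ldots$. Suppose that phase $j$ starts at time $k$ in state $v$. He chooses
\[
\ell\geq\max\bigl(0,\,w(\pi[..k])-kx\bigr)\quad\text{such that}\quad e_\ell\geq e-\delta_j\text{ on }X.
\]
He puts $c=2\ell+W+|x|$, chooses $N$ with $e_{c,N}(v)\leq e(v)+\delta_j$, and plays optimally in that credit game.

The phase \emph{succeeds} as soon as the sum of the quantities $w_i-x$ within it is below $-\ell$ at a non-terminal state, and the next phase then begins. If $N$ steps pass without success or termination, the phase \emph{expires}, and Adam plays arbitrarily from then on. Let $\theta$ be the time at which a phase expires, or $\infty$ if none does.

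Define $Y_j$ to be the value of $e$ at the state where phase $j$ starts. If the play terminated in an earlier phase, let $Y_j$ be the terminal payoff, and if an earlier phase expired, let $Y_j=0$.

When phase $j$ succeeds at a state $v'$, the remaining credit is at least $\ell$. Eve could then continue the credit game so as to obtain at least $e_\ell(v')\geq e(v')-\delta_j$. Adam's strategy is optimal against this continuation too, so $\Ex[Y_{j+1}]\leq\Ex[Y_j]+2\delta_j$.

After each success the running average of the whole play is below $x$. Infinitely many successes would give $\MP\leq x$, so they occur with probability $0$. Hence $Y_j\to z_\theta$ almost surely. For the initial state $v$ we obtain $-\delta\leq\Ex[z_\theta]\leq e(v)+2\delta$. Let $\delta\to0$.
\end{proof}

\subsection{Reduction to constant values}

We prove Theorem~\ref{thm:stoch} by induction on $|X|$, the case $X=\emptyset$ being trivial. Assume from now on that it holds for all games with fewer non-terminal states than $\Gamma$. The next lemma uses the decomposition into value classes that is standard for prefix-independent objectives; see for example~\cite{Cha07}.

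\begin{lemma}\label{lem:const}
For every bounded $u$, either $\val_u^-=\val_u^+$, or both functions are constant on $X$.
\end{lemma}

\begin{proof}
By symmetry it suffices to assume that $\rho=\val_u^+$ is not constant and to prove that $\val_u^-\geq\rho$. Let $\psi\geq u$ attain $\rho$. For each level set $C$ of $\rho$ in $X$, let $\Gamma_C$ be the game in which every $v\in X\setminus C$ is made terminal with payoff $\rho(v)$.

The upper value of $u$ in $\Gamma_C$ is at least $\rho$ on $C$. Otherwise some Borel $\psi'\geq u$ would have value less than $\rho(v)$ in $\Gamma_C$ at some $v\in C$. In $\Gamma$, Adam could play nearly optimally for that game until the play leaves $C$, and nearly optimally for $\psi$ afterwards. This would give $\val_{\min(\psi,\psi')}(v)<\rho(v)$, contrary to the definition of $\rho$.

The induction hypothesis applies to each $\Gamma_C$. Taking a maximum over the level sets, we obtain one Borel $\varphi\leq u$ whose value in every $\Gamma_C$ is at least $\rho$.

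Eve now plays $\Gamma$ in phases, starting a new phase whenever the play moves to a different level set. In phase $j\geq1$ she uses a $2^{-j}\varepsilon$-optimal strategy for $\varphi$ in the current game $\Gamma_C$. Let $Y_j$ be the value of $\rho$ at the start of phase $j$, or the payoff of the play under $\varphi$ if that phase never starts.

The process $Y_j+\sum_{i<j}2^{-i}\varepsilon$ is a bounded submartingale, so $Y_j$ converges almost surely. Consecutive phases have different values of $\rho$, drawn from a finite set. So almost surely there are finitely many phases, and the limit of $Y_j$ is the payoff. Its expectation is at least $\rho(v)-\varepsilon$, where $v$ is the initial state. Hence $\val_\varphi\geq\rho$.
\end{proof}

\subsection{Existence of the value}

Suppose, for a contradiction, that $\val_u^-\neq\val_u^+$. By Lemma~\ref{lem:const} both are constant on $X$. After adding a constant to $u$ and to the terminal payoffs, we may assume that
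\begin{equation}\label{eq:gap}
\val_u^-<0<\val_u^+ .
\end{equation}
Fix a set $S$ such that $u\geq0$ on $S$ and $u\leq0$ outside $S$. These assumptions are symmetric in the players, and they are in force in the next two lemmas.

\begin{lemma}\label{lem:super}
Each player $P$ secures every Borel set $T\supseteq S^P$.
\end{lemma}

\begin{proof}
Let $P$ be Eve, and let $\psi\geq u$ attain $\val_u^+$. Outside $T$, replace $\psi$ by $\min(\psi,0)$. The new function lies between $u$ and $\psi$, so its value is still the positive constant $\val_u^+$. It is positive only on $T$, and Lemma~\ref{lem:safe} applies.
\end{proof}

\begin{lemma}\label{lem:dich}
For every $x\in\R$, either Adam secures $(x,\infty)$, or Eve secures $(-\infty,x]\cup K$ for some Borel set $K\subseteq S$.
\end{lemma}

\begin{proof}
Let $T=(-\infty,x]\cup S$. For $\eta>0$, let $u_\eta$ equal $\eta$ on $T$ and $-\eta$ elsewhere. If $\psi\geq u_\eta$ is Borel, then Eve secures $\{\psi\geq\eta\}$ by Lemma~\ref{lem:super}, so $\val_\psi\geq0$. Hence $\val^+_{u_\eta}\geq0$.

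Let $\varphi_\eta\leq u_\eta$ attain $\val^-_{u_\eta}$. We may assume that $\varphi_\eta=\eta$ on $(-\infty,x]$.

Suppose that, for some $\eta$, the value of $\varphi_\eta$ is negative at some state of $X$. By Lemma~\ref{lem:const} applied to $u_\eta$, it is then a negative constant on $X$. By Lemma~\ref{lem:safe}, Adam secures $\{\varphi_\eta<0\}$, which is contained in $(x,\infty)$.

Otherwise $\val_{\varphi_\eta}\geq0$ on $X$ for every $\eta$. Also $\val_{\varphi_\eta}\leq\eta$ on $X$, because Adam secures $\R$ by Lemma~\ref{lem:super}. Apply Lemma~\ref{lem:safe} with $c=0$, $\delta=\eta$ and $\varepsilon=\eta/2$. Eve obtains a $2\eta$-safe strategy under which almost surely the play terminates or has its mean-payoff in the Borel set $T_\eta=\{\varphi_\eta>-\eta\}\subseteq T$. So she secures $\bigcup_{k\geq1}T_{1/k}$. Let $K$ be the part of this union that lies in $(x,\infty)$.
\end{proof}

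\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
For each player $P$, let
\[
f_P=\sup\{x: P\text{ secures }(x,\infty)\}.
\]
Each player secures $\R$, so $f_P\geq-W$. A player who secured $(W,\infty)$ would force termination almost surely with arbitrarily small expected loss, contradicting~\eqref{eq:gap}. So $f_P\leq W$.

By Lemma~\ref{lem:dual} and symmetry, we may assume that $S$ satisfies $\br{f_\exists,f_\forall}$. Let $[x,y]\subseteq S$ be a witness. For every $k\geq1$, Eve secures $(x-1/k,\infty)$, and Adam does not secure $(y+1/k,\infty)$. By Lemma~\ref{lem:dich}, and taking a union over $k$, there is a Borel set $K\subseteq S$ such that Eve secures
\[
U_k=(-\infty,y+1/k]\cup K\qquad\text{for every }k\geq1.
\]

\emph{The strategy.} Fix $\varepsilon>0$ and put $\varepsilon_k=2^{-k-1}\varepsilon$. Let $c_k\geq1$ be an integer credit given by Lemma~\ref{lem:credit} for the threshold $x-1/k$ and the error $\varepsilon_k$. Put
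\[
N_k=(k+1)(c_1+\cdots+c_{k+1}).
\]
Until the play terminates, Eve plays in rounds $k=1,2,\ldots$, each with two phases.
\begin{itemize}
\item In the \emph{credit phase} she plays optimally in a new credit game with threshold $x-1/k$, credit $c_k$ and horizon $N_k$. The phase ends after $N_k$ steps, or earlier if she is ruined in that game.
\item In the \emph{free phase} she starts an $\varepsilon_k$-safe strategy for $U_k$. She follows it for as long as the running average of the whole play exceeds $y+2/k$. This phase may be empty or infinite.
\end{itemize}
Let $J$ be the number of credit phases that end in ruin. Add up the guarantees of the phases of the first $k$ rounds, each conditioned on the history at its start, and let $k\to\infty$. This gives, against every strategy of Adam,
\[
\Ex[z_\infty]-B\cdot\Ex[J]\geq-\varepsilon .
\]
So $\Ex[z_\infty]\geq-\varepsilon$, and $J$ is finite almost surely.

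\emph{The mean-payoff.} We claim that almost surely the play terminates or has $\MP\in[x,y]\cup K$. If the free phase of round $k$ is infinite, then $\MP\geq y+2/k$, and almost surely $\MP\in U_k$. In this case $\MP\in K$.

It remains to consider a play $\pi$ with infinitely many rounds and finitely many ruins. At the end of round $k$ the running average is at most $y+2/k$, so $\MP(\pi)\leq y$.

For the lower bound, put $s_m=w(\pi[..m])-mx$. Let $k(i)$ be the round containing the step from time $i$ to time $i+1$, so that $k(i)\to\infty$. Let $m_0$ be the start of a round, other than the first, such that no ruin occurs in the preceding round or later. For $m\geq m_0$ we have $m\geq N_{k(m)-1}$, and hence
\[
c_1+\cdots+c_{k(m)}\leq m/k(m).
\]
Let $j$ be the last time in $(m_0,m]$ at which a step of a free phase ends, or $j=m_0$ if there is none. Such a step starts with a running average above $x$, so $s_j\geq\min(s_{m_0},-W-|x|)$. The segment $\pi[j..m]$ consists of credit phases without ruin, of which the last may be incomplete. Therefore
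\[
s_m\;\geq\;\min(s_{m_0},-W-|x|)-\frac{m}{k(m)}-\sum_{i<m}\frac1{k(i)} .
\]
The right-hand side is $o(m)$, so $\MP(\pi)\geq x$. This proves the claim.

\emph{The contradiction.} Let $\varphi$ equal $0$ on $[x,y]\cup K$ and $-\sup|u|$ elsewhere. It is Borel, and $\varphi\leq u$ because $[x,y]\cup K\subseteq S$. Eve's strategy guarantees $-\varepsilon$ for $\varphi$. As $\varepsilon$ was arbitrary, $\val_u^-\geq0$, contradicting~\eqref{eq:gap}.
\end{proof}

The theorem has a consequence that does not mention non-measurable sets: the two players cannot both have strategies that guarantee an atomless distribution of the mean-payoff.

\begin{corollary}
Fix a finite stochastic game without terminal states, and an initial state. There are $p\in[0,1]$ and disjoint countable sets $K^\exists,K^\forall$ such that, for every $\varepsilon>0$, Eve can ensure $\Pr(\MP\in K^\exists)\geq p-\varepsilon$ and Adam can ensure $\Pr(\MP\in K^\forall)\geq1-p-\varepsilon$.
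\end{corollary}

\begin{proof}
Let $u$ be the indicator function of a Bernstein set, that is, a set such that neither it nor its complement contains an uncountable Borel set. Take $\varphi$ and $\psi$ from Theorem~\ref{thm:stoch}, with common value $p$, and put $K^\exists=\{\varphi>0\}$ and $K^\forall=\{\psi<1\}$. These sets are disjoint and countable, and we have $\varphi\leq\mathbf 1_{K^\exists}$ and $1-\psi\leq\mathbf 1_{K^\forall}$.
\end{proof}

\section{Discount sum and two-dimensional games}\label{sec:neg}

We return to game graphs, and show that Theorem~\ref{thm:det} fails for three neighbouring payoff functions. In the last two cases a target is a subset of $\R^2$. The following lemma is the diagonal argument of~\cite{GS53}, and it uses the axiom of choice.

\begin{lemma}\label{lem:diag}
Fix a game graph, a payoff function, and disjoint finite sets $Z^\exists,Z^\forall$ of payoffs. Suppose that, for each player $P$, every strategy of $P$ is consistent with a payoff in $Z^{\bar P}$ or with continuum many payoffs. Then some target gives an undetermined game.
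\end{lemma}

\begin{proof}
There are at most continuum many strategies. Well-order those of the second kind, for both players together, so that each has fewer than continuum many predecessors. For each in turn, choose a payoff consistent with it that lies outside $Z^\exists\cup Z^\forall$ and has not been chosen before. Let $S$ consist of $Z^\exists$ and the payoffs chosen for strategies of Adam. Then every strategy is consistent with a play that its owner loses.
\end{proof}

\begin{theorem}\label{thm:neg}
For each of the following payoff functions, there is a graph with two vertices and a target for which the game is not determined:
\begin{enumerate}[(i)]
\item $DS_\lambda$, for any $\lambda\in(0,1)$;
\item the pair of mean-payoffs of two weight functions;
\item the pair $(\MP,\overline{MP})$ of a single weight function.
\end{enumerate}
\end{theorem}

\begin{proof}
Each player owns one of the two vertices. We verify the hypothesis of Lemma~\ref{lem:diag}, with $Z^\exists=Z^\forall=\emptyset$ in (i) and (ii).

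(i) Each vertex has two edges to the other, of weights $1$ and $-1$. Fix a strategy of $P$, and a consistent history of length $k$ and discounted sum $d$ after which $\bar P$ moves. By always choosing $1$, player $\bar P$ obtains a payoff of at least $d+\lambda^k/(1+\lambda)$. By always choosing $-1$, he or she obtains at most $d-\lambda^k/(1+\lambda)$. The contribution of the tail of a play tends to $0$ uniformly. So every consistent history has two consistent finite extensions whose sets of possible payoffs are disjoint. Iterating gives a binary tree of histories whose branches have pairwise distinct payoffs.

(ii) Use the same graph, with weights $(\pm1,0)$ on Eve's edges and $(0,\pm1)$ on Adam's. Whatever the opponent does, a player can give his or her own coordinate any mean-payoff in $[-\frac12,\frac12]$.

(iii) Eve's vertex has a loop of weight $0$ and an edge of weight $1$ to Adam's vertex. Adam's vertex has a loop of weight $3$ and an edge of weight $2$ back. Let $Z^\forall=\{(0,0)\}$ and $Z^\exists=\{(3,3)\}$.

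Consider a strategy of Eve that is not consistent with the payoff $(0,0)$. Every play consistent with it visits Adam's vertex infinitely often. For $y\in(2,3)$, let Adam take his loop exactly when the running average is below $y$. Then $w(\pi[..k])-ky$ is bounded above and is nonnegative infinitely often, so $\overline{MP}(\pi)=y$. This gives continuum many payoffs.

Symmetrically, against a strategy of Adam that is not consistent with $(3,3)$, Eve can make $\MP$ equal to any number in $(0,1)$.
\end{proof}

\end{document}
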